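\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url}

\newtheorem{THEO}{Theorem}
\newtheorem{REMA}{Remark}
\newtheorem{DEFI}{Definition}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Logarithmic Gap above the Packing Bound:\\
Restricted Isometry of Order Three\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Compressed Sensing (CS) acquires a $k$-sparse signal through a matrix
$\Phi\in\R^{m\times n}$ with $m<n$. The quality of $\Phi$ is measured by its RIP
ratio, the squared condition number of $\Phi$ on $k$-sparse vectors. Sarvotham and
Baraniuk derived packing and covering bounds on the best RIP ratio for $k=2$ and left
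$k>2$ open. We determine the best RIP ratio for $k=3$, up to absolute constant factors,
for real matrices with $3\le m<n\le\exp(m^2/\ln m)$. It is of order
\[
n^{2/m}\Bigl(1+\frac{\ln n}{m}\Bigr).
\]
In this range the packing bound is of order $n^{2/m}$, so it can be improved by a
logarithmic factor and by no more. The converse bound (entropy bound) holds for all
$n>m\ge3$. It follows by writing the difference of two nearby columns as a difference
of two Gaussian vectors and summing Fisher information over all scales. The achievable
bound (expurgation bound) is an existence result, obtained by thinning a packing with
random Voronoi diagrams. The same proofs determine, up to absolute constants, how large
the smallest triangle altitude can be among $n$ points in the unit ball of $\R^d$, for
$d\ge2$ and $3\le n\le\exp(2d^2/\ln d)$.
\end{abstract}

\section{Introduction}

\subsection{Compressed Sensing and Restricted Isometry}
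In Compressed Sensing \cite{CRT,Donoho}, a signal $x\in\R^n$ with at most $k$ non-zero
entries is observed through $m<n$ linear measurements $\Phi x$. Recovery can be stable
only if $\Phi$ does not shrink some sparse vectors far more than others. The Restricted
Isometry Property (RIP) of Cand\`es and Tao \cite{CT} quantifies this requirement. We
use the scale-invariant form studied by Sarvotham and Baraniuk \cite{SB}.

\begin{DEFI}
Let $\rho_{\max}(\Phi,k)$ and $\rho_{\min}(\Phi,k)$ be the largest and smallest values
of $\|\Phi x\|^2$ over $k$-sparse unit vectors $x$. The {\em RIP ratio} and the
{\em optimal RIP ratio} are
\[
R(\Phi,k)=\frac{\rho_{\max}(\Phi,k)}{\rho_{\min}(\Phi,k)},\qquad
R_k^*(m,n)=\inf_{\Phi\in\R^{m\times n}}R(\Phi,k),
\]
where $R(\Phi,k)=\infty$ if $\rho_{\min}(\Phi,k)=0$.
\end{DEFI}

After the best rescaling, a matrix with RIP ratio $R$ has Restricted Isometry constant
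$(R-1)/(R+1)$. Thus $R_k^*$ also determines the best Restricted Isometry constant for a
given problem size.

\subsection{What Does a Third Non-Zero Entry Cost?}
For $k=2$, a good matrix is a good packing of lines in $\R^m$. The packing and covering
bounds of \cite{SB} exploit this fact, and for $n\le e^{m^2}$ the optimal ratio is of
order $n^{2/m}$. The structural bound of \cite{SB} applies to every $k<m$, but it stays
bounded as $n$ grows. That paper therefore asks for packing and covering bounds for
$k>2$.

The two arguments already disagree at $k=3$. Packing gives a lower bound of order
$n^{2/(m-2)}$. A covering argument must keep each new column away from the planes
spanned by about $n^2/2$ pairs of columns, and this count stops at a ratio of order
$n^{4/(m-2)}$. We show that in high dimensions neither argument gives the right order.

\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $|P|$ for
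the size of a set. A set is {\em $s$-separated} if its pairwise distances are at least
$s$. The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. In particular, they never depend on the dimension. We write $f\asymp g$
when $cg\le f\le Cg$. Differential entropy $h$ and mutual information $I$ are in nats.

\begin{DEFI}
For a finite set $P\subset\R^d$, the {\em smallest altitude} $w(P)$ is the least
distance from a point of $P$ to a line through two other points of $P$, with
$w(P)=\infty$ if $|P|<3$. For $n\ge3$, let $w_d(n)$ be the supremum of $w(P)$ over
$n$-point subsets of the unit ball of $\R^d$.
\end{DEFI}

\subsection{Contributions}
The converse bounds known to us for very wide matrices rest on packing. This includes
the bound of \cite{SB} and the volume argument of Foucart, Pajor, Rauhut, and Ullrich
\cite{FPRU}. Sharper estimates for spherical codes \cite{KL} can improve the bound for
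$k=2$ only by a constant factor, because of the covering bound \cite{Shannon,SB}.

The quantity $w_d(n)$ has its own history. In the plane it is the subject of the
Motzkin--Schmidt problem \cite{Beck,MS}, a relative of Heilbronn's triangle problem.
Lefmann \cite{Lefmann} gave probabilistic constructions for Heilbronn's problem in each
fixed dimension. There has been much recent progress on that problem and on the related
minimal distance problem, both in converse bounds \cite{CPZ,MWZ} and in constructions
\cite{LZ,Pohoata,OAI}. This line of work fixes the dimension and lets $n$ grow. Our
question requires estimates that are uniform in the dimension.

Our results for real matrices are as follows.
\begin{enumerate}
\item For all $n>m\ge3$, we have $R_3^*(m,n)\ge c\,n^{2/m}(1+\frac{\ln n}{m})$. We call
this the {\em entropy bound}.
\item If also $n\le\exp(m^2/\ln m)$, this order is achievable. We call this the
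{\em expurgation bound}.
\item In the same range, $R_3^*\asymp R_2^*\,(1+\ln R_2^*)$.
\end{enumerate}

Several of our tools come from other settings. The converse uses de Bruijn's identity,
Talagrand's transportation inequality \cite{Talagrand}, and the principle of Otto and
Villani \cite{OV} that Fisher information controls the speed of a diffusion. Summing
squared deviations from a line over all scales is in the spirit of Jones \cite{Jones}.
The achievable bound uses spheres to exclude collinear triples, as Behrend
\cite{Behrend} did. It fixes a norm together with an inner product, as in Beker's
construction of skew corner-free sets \cite{Beker}. Keeping only the points that random
partitions treat well at every scale is the method of Mendel and Naor \cite{MN}, and
Theorem~\ref{th:voronoi} is a several-point Voronoi analogue of a hashing estimate of
Andoni and Indyk \cite{AI}. The two steps that we believe to be new are
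Theorem~\ref{th:square} and the use of convex cells in Section~\ref{sec:ach} to control
all lines through nearby pairs at once.

Both bounds are proved for point sets and transferred by the following Theorem.

\begin{THEO}\label{th:transfer}
For $n>m\ge3$, we have $w_m(n)^{-2}\le R_3^*(m,n)\le 36\,w_{m-1}(n)^{-2}$.
\end{THEO}
{\bf Proof:} Let $R(\Phi,3)<\infty$, and scale $\Phi$ so that $\rho_{\max}=1$. Its
columns are distinct points of the unit ball. Any three of them satisfy
$\|y-(1-s)x-sz\|^2\ge\rho_{\min}$ for all real $s$. Hence $w_m(n)^2\ge1/R(\Phi,3)$.

Conversely, let $P$ be an $n$-point subset of the unit ball of $\R^{m-1}$, and let
$\Phi$ have the columns $(1,x)$, $x\in P$. Then $\rho_{\max}\le6$. Take distinct
$x_1,x_2,x_3\in P$ and a unit vector $(u_1,u_2,u_3)$, indexed so that $u_1^2\ge1/3$. Put
$\sigma=\sum u_i$ and $v=\sum u_ix_i$. Then
\[
2(\sigma^2+\|v\|^2)\ge\|v-\sigma x_3\|^2
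=\|u_1(x_1-x_3)+u_2(x_2-x_3)\|^2\ge w(P)^2/3 .
\]
Therefore $\rho_{\min}\ge w(P)^2/6$. \qed

\subsection{Organization of the Paper}
Section~\ref{sec:main} states the two bounds and compares them with packing and
covering. Section~\ref{sec:conv} proves the entropy bound, and Section~\ref{sec:ach}
proves the expurgation bound. These two Sections are independent of each other.
Section~\ref{sec:concl} lists the questions that remain.

\section{Main Results}\label{sec:main}

\subsection{Entropy Bound: Converse Bound for the RIP Ratio for $k=3$}
\begin{THEO}{\em (Entropy Bound)}\label{th:conv}
For all $d\ge2$ and $n\ge3$,
\begin{equation}\label{eq:wupper}
w_d(n)\le C\,n^{-1/d}\Bigl(1+\frac{\ln n}{d}\Bigr)^{-1/2}.
\end{equation}
Consequently, for $n>m\ge3$, every $\Phi\in\R^{m\times n}$ satisfies
\[
R(\Phi,3)\ge c\,n^{2/m}\Bigl(1+\frac{\ln n}{m}\Bigr).
\]
\end{THEO}
No assumption is made on the column norms or the singular values of $\Phi$.

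\subsection{Expurgation Bound: Achievable Bound for the RIP Ratio for $k=3$}
\begin{THEO}{\em (Expurgation Bound)}\label{th:ach}
For $d\ge2$ and $3\le n\le\exp(2d^2/\ln d)$,
\begin{equation}\label{eq:wlower}
w_d(n)\ge c\,n^{-1/d}\Bigl(1+\frac{\ln n}{d}\Bigr)^{-1/2}.
\end{equation}
Consequently, for $3\le m<n\le\exp(m^2/\ln m)$, some $\Phi\in\R^{m\times n}$ satisfies
\[
R(\Phi,3)\le C\,n^{2/m}\Bigl(1+\frac{\ln n}{m}\Bigr).
\]
\end{THEO}
Like the covering bound of \cite{SB}, this is an existence statement.

\subsection{Comparison with the Packing and Covering Bounds}
We record the standard volume estimates in a form that is easy to compare.

\begin{THEO}\label{th:volume}
For $n>m\ge3$,
\[
\frac19\,n^{2/m}\le R_2^*(m,n)\le16\,n^{2/(m-1)}
\qquad\mbox{and}\qquad
R_3^*(m,n)\ge\frac19\Bigl(\frac{n-1}{2m}\Bigr)^{2/(m-2)}.
\]
\end{THEO}
{\bf Proof:} For the lower bounds, let $\rho_{\max}=1$ and $\rho_{\min}=\epsilon^2>0$.
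The columns are $\epsilon$-separated points of the unit ball, so $n\le(3/\epsilon)^m$.
For $k=3$, project $n-1$ columns onto the orthogonal complement of the remaining one
and normalize them. The resulting unit vectors of $\R^{m-1}$ are $\epsilon$-separated.
Comparing volumes in the shell with radii $1\pm\epsilon/2$ gives
$n-1\le2m(3/\epsilon)^{m-2}$.

For the upper bound, put $r=n^{-1/(m-1)}$. A maximal $r$-separated subset of the unit
ball of $\R^{m-1}$ has at least $n$ points. The lifting in the proof of
Theorem~\ref{th:transfer}, applied to pairs, gives $\rho_{\max}\le4$ and
$\rho_{\min}\ge r^2/4$. \qed

Theorems~\ref{th:conv}--\ref{th:volume} have the following consequences.
\begin{enumerate}
\item For $3\le m<n\le\exp(m^2/\ln m)$, all three bounds in Theorem~\ref{th:volume} are
of order $n^{2/m}$. Hence $R_3^*\asymp R_2^*(1+\ln R_2^*)$ in this range. The packing
bound for $k=3$ is too small by a factor of order $1+\frac{\ln n}{m}$.
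\item Fix a sufficiently large ratio $R$ and let $m$ be large in terms of $R$. The
largest number $n$ of columns compatible with $R(\Phi,k)\le R$ satisfies
$n^{2/m}\asymp R$ for $k=2$, and $n^{2/m}\asymp R/\ln R$ for $k=3$.
\item Some restriction on $n$ is necessary in Theorem~\ref{th:ach}. If
$n\ge\exp(m^2\ln m)$, the last bound of Theorem~\ref{th:volume} exceeds
$n^{2/m}(1+\frac{\ln n}{m})$ by a factor of at least $cm^3/\ln m$. Our range for
$\ln n$ is therefore best possible to within a factor $\ln^2m$.
\end{enumerate}

\section{Entropy Bound for the RIP Ratio}\label{sec:conv}

The idea is to take two nearby points of $P$, follow the line through them for a
distance $t$, and measure how far we then are from $P$. If $w(P)$ is large, this
distance is a sizeable fraction of $t$ at every scale $t$. We show that the squares of
these fractions have a bounded sum over the scales.

\subsection{Gaussian Noise and Fisher Information}
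In this Section, $Z$, $Z'$, $Z_1$, and $Z_2$ denote $N(0,I_d/d)$ vectors, so that
$\E\|Z\|^2=1$. Unless stated otherwise, each is independent of everything else. All
random vectors have finite second moments.

\begin{DEFI}
For a random vector $Y\in\R^d$, side information $A$, and $s>0$, let
\[
\kappa(Y,s\,|\,A)=\E\bigl\|\,\E[Z\,|\,Y+sZ,A]\,\bigr\|^2 .
\]
We omit $A$ when there is no side information.
\end{DEFI}
This is $s^2/d^2$ times the conditional Fisher information of $Y+sZ$. By Jensen's
inequality, $0\le\kappa\le1$, and further side information can only increase $\kappa$.
We use four standard facts.
\begin{enumerate}
\item {\em De Bruijn's identity} \cite{CoverThomas,GSV}. For $0<s_1<s_2$,
\begin{equation}\label{eq:debruijn}
h(Y+s_2Z\,|\,A)-h(Y+s_1Z\,|\,A)=d\int_{s_1}^{s_2}\kappa(Y,s\,|\,A)\,\frac{ds}{s}.
\end{equation}
\item {\em Capacity of the Gaussian channel} \cite{CoverThomas}. For $s>0$,
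\begin{equation}\label{eq:capacity}
I(Y;Y+sZ)\le\frac d2\ln\Bigl(1+\frac{\E\|Y\|^2}{s^2}\Bigr).
\end{equation}
\item If $g:\R^d\to\R$ is $1$-Lipschitz, then
\begin{equation}\label{eq:speed}
\Bigl(\frac{\E g(Y+sZ)-\E g(Y)}{s}\Bigr)^2\le\int_0^1\kappa(Y,\sigma s)\,d\sigma .
\end{equation}
Indeed, for $u>0$ the derivative of $\E g(Y+uZ)$ is
$\E\langle\nabla g(Y+uZ),Z\rangle$. Its absolute value is at most $\kappa(Y,u)^{1/2}$.
Integrate over $u$ and apply the Cauchy--Schwarz inequality.
\item If $g$ is $1$-Lipschitz, $t>0$, and $G\sim N(0,I_d/d)$ has any joint law with
$Y$, then
\begin{equation}\label{eq:transport}
\Bigl(\frac{\E g(Y-tG)-\E g(Y-tZ')}{t}\Bigr)^2\le\frac2d\,I(G;Y).
\end{equation}
Talagrand's inequality \cite{Talagrand} states that
$W_2(\mu,\gamma)^2\le\frac2dD(\mu\|\gamma)$ for $\gamma=N(0,I_d/d)$, where $W_2$ is the
quadratic Wasserstein distance and $D$ is relative entropy. Apply it to the law of $G$
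given $Y$ and average.
\end{enumerate}

Now fix a bounded random vector $X$ with a bounded density, and put
\[
\Delta=\frac{h(X+Z)-h(X)}{d},\qquad K(s)=\int_0^s\kappa(X,u)\,\frac{du}{u}.
\]
The function $K$ is non-decreasing. From (\ref{eq:debruijn}), the inequality
$h(X+uZ)\ge h(X)$, and $\kappa\le1$, we get
\begin{equation}\label{eq:K}
K(s)\le\Delta+\max\{0,\ln s\}.
\end{equation}
The next Theorem bounds the same integral when $X$ is displaced by a vector that may
depend on $X$.

\begin{THEO}\label{th:budget}
Let $A$ be independent of $X$, and let $V\in\R^d$ have any joint law with $(X,A)$. Let
$\alpha,\beta>0$ and $\sigma=(\alpha^2+\beta^2)^{1/2}$. Then
\[
\int_0^1\kappa(X+tV,\sigma t\,|\,A)\,\frac{dt}{t}
\le\frac{\sigma^2}{\alpha^2}
\Bigl[K(\alpha)+\frac12\ln\Bigl(1+\frac{\E\|V\|^2}{\beta^2}\Bigr)\Bigr].
\]
\end{THEO}
{\bf Proof:} Realize $Z$ as $(\alpha Z_1+\beta Z_2)/\sigma$. Put $V'=V+\beta Z_2$ and
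\[
Y=X+tV+\sigma tZ=(X+\alpha tZ_1)+tV'.
\]
The vector $Z_1-(\alpha/\sigma)Z$ has mean zero and is independent of $(Z,X,V,A)$.
Hence $\E[Z_1|Y,A]=(\alpha/\sigma)\E[Z|Y,A]$. Since $Y$ is a function of
$X+\alpha tZ_1$ and $V'$, Jensen's inequality gives
\begin{equation}\label{eq:reveal}
\kappa(X+tV,\sigma t\,|\,A)\le\frac{\sigma^2}{\alpha^2}\,\kappa(X,\alpha t\,|\,A,V').
\end{equation}
The side information on the right does not depend on $t$, so (\ref{eq:debruijn})
applies. For $0<u<\alpha$,
\begin{align*}
d\int_u^\alpha\kappa(X,s\,|\,A,V')\frac{ds}{s}
&=h(X+\alpha Z_1|A,V')-h(X+uZ_1|A,V')\\
&\le h(X+\alpha Z_1)-h(X+uZ_1)+I(X+uZ_1;A,V')\\
&\le dK(\alpha)+I(X;A,V').
\end{align*}
Because $A$ is independent of $X$, the chain rule and data processing give
\[
I(X;A,V')=I(X;V'|A)\le I(X,A;V')\le I(V;V').
\]
Apply (\ref{eq:capacity}), let $u\to0$, and combine with (\ref{eq:reveal}). \qed

\subsection{Displacement by a Difference of Two Gaussian Vectors}
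The following estimate is the main step of the converse. It allows $G_1$ and $G_2$ to
be dependent, and it allows their joint law to depend on $X$.

\begin{THEO}\label{th:square}
Let $X$ and $\Delta$ be as above. Let $G_1,G_2\sim N(0,I_d/d)$, and suppose that each of
them, taken alone, is independent of $X$. Then every $1$-Lipschitz function $g$
satisfies
\[
\int_0^1\Bigl(\frac{\E g\bigl(X+t(G_1-G_2)\bigr)-\E g(X)}{t}\Bigr)^2\frac{dt}{t}
\le27\Delta+45 .
\]
\end{THEO}
{\bf Proof:} Put $U=G_1-G_2$. We split the numerator as $D_1+D_2+D_3$, where
\begin{align*}
D_1(t)&=\E g(X+tU)-\E g(X+tU+tZ),\\
D_2(t)&=\E g(X+tU+tZ)-\E g(X+\sqrt3\,tZ),\\
D_3(t)&=\E g(X+\sqrt3\,tZ)-\E g(X).
\end{align*}
Let $S_i=\int_0^1(D_i(t)/t)^2\,dt/t$. The integral in the Theorem is at most
$3(S_1+S_2+S_3)$.

{\bf Step 1: the terms $S_1$ and $S_3$.} Use (\ref{eq:speed}), and then
Theorem~\ref{th:budget} with $V=U$, $\alpha=\beta=\sigma/\sqrt2$, and no side
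information. Since $\E\|U\|^2\le4$,
\[
S_1\le\int_0^1\!\int_0^1\kappa(X+tU,\sigma t)\,\frac{dt}{t}\,d\sigma
\le\int_0^1\bigl[2\Delta+\ln(1+8/\sigma^2)\bigr]d\sigma\le2\Delta+5 .
\]
Similarly, (\ref{eq:speed}) and (\ref{eq:K}) give $S_3\le3K(\sqrt3)\le3\Delta+2$.

{\bf Step 2: from $S_2$ to Fisher information.} Let $Y_t=X+tG_1+tZ$. Then
$Y_t-tG_2=X+tU+tZ$. Since $G_1$ is independent of $X$, the vector $Y_t-tZ'$ has the law
of $X+\sqrt3\,tZ$. Thus (\ref{eq:transport}) gives
$(D_2(t)/t)^2\le\frac2dI(G_2;Y_t)$.

By data processing and (\ref{eq:capacity}), $I(G_2;X+tG_1+\sigma tZ)\to0$ as
$\sigma\to\infty$. Applying (\ref{eq:debruijn}) with and without the side information
$G_2$, we obtain
\[
\frac1dI(G_2;Y_t)=\int_1^\infty
\bigl[\kappa(X+tG_1,\sigma t\,|\,G_2)-\kappa(X+tG_1,\sigma t)\bigr]\frac{d\sigma}{\sigma}.
\]
The integrand is non-negative, so we may exchange the order of integration:
\begin{equation}\label{eq:S2}
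S_2\le2\int_1^\infty\!\int_0^1
\bigl[\kappa(X+tG_1,\sigma t\,|\,G_2)-\kappa(X+tG_1,\sigma t)\bigr]
\frac{dt}{t}\,\frac{d\sigma}{\sigma}.
\end{equation}

{\bf Step 3: cancellation in (\ref{eq:S2}).} Fix $\sigma\ge1$. Since $G_2$ is
independent of $X$, we may apply Theorem~\ref{th:budget} with $A=G_2$, $V=G_1$, and
$\beta^2=\sigma/2$. Then $\sigma^2/\alpha^2\le1+1/\sigma$, and so
\begin{equation}\label{eq:cond}
\int_0^1\kappa(X+tG_1,\sigma t\,|\,G_2)\frac{dt}{t}
\le\Bigl(1+\frac1\sigma\Bigr)\Bigl(K(\sigma)+\frac1\sigma\Bigr).
\end{equation}
For the other term, put $\omega=(1+\sigma^2)^{1/2}$ and
$Z^*=(G_1+\sigma Z)/\omega$. The vector $Z^*$ is $N(0,I_d/d)$ and independent of $X$.
Also, $Z-(\sigma/\omega)Z^*$ has mean zero and is independent of $(X,Z^*)$. Hence
$\kappa(X+tG_1,\sigma t)=(\sigma/\omega)^2\kappa(X,\omega t)$, and
\begin{equation}\label{eq:uncond}
\int_0^1\kappa(X+tG_1,\sigma t)\frac{dt}{t}
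=\frac{\sigma^2}{1+\sigma^2}K(\omega)\ge\Bigl(1-\frac1\sigma\Bigr)K(\sigma).
\end{equation}
By (\ref{eq:cond}) and (\ref{eq:uncond}), the inner integral in (\ref{eq:S2}) is at most
$2(K(\sigma)+1)/\sigma$. Using (\ref{eq:K}),
\[
S_2\le4\int_1^\infty\frac{\Delta+\ln\sigma+1}{\sigma^2}\,d\sigma=4\Delta+8 .
\]
Therefore $3(S_1+S_2+S_3)\le27\Delta+45$. \qed

\subsection{Lines through Nearby Points}
{\bf Proof of Theorem~\ref{th:conv}:} By Theorem~\ref{th:transfer}, it suffices to prove
(\ref{eq:wupper}). Let $P$ be an $n$-point subset of the unit ball of $\R^d$, and put
\[
\epsilon=w(P),\qquad \ell=\frac{\ln n}{d},\qquad r=e^{-\ell},\qquad M=8^d .
\]
Since $\epsilon\le2$, we may assume that $\ell$ exceeds a large absolute constant. In
particular, $n\ge M$ and $80r\le1$. We may also assume that $\epsilon\ge r/\sqrt\ell$,
since otherwise (\ref{eq:wupper}) holds for $P$. Note that $P$ is $\epsilon$-separated.

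{\bf Step 1: choosing a scale.} For $x\in P$, let $b(x)$ be the least radius for which
$B(x,b(x))$ contains at least $M$ points of $P$. Then $b(x)\ge\epsilon$. For every
$s>0$,
\begin{equation}\label{eq:few}
\mbox{a ball of radius $s/2$ contains fewer than $M$ points $x\in P$ with $b(x)>s$,}
\end{equation}
because a ball that contains such an $x$ lies inside $B(x,s)$. The unit ball is covered
by at most $(5/s)^d$ balls of radius $s/2$ when $s\le1$. Taking $s=80r$, we see that at
most $n2^{-d}\le n/2$ points have $b(x)>80r$. Hence there is an integer $i\ge0$ such
that, with $b=80r2^{-i}$, the set
\[
Q=\{x\in P:\ b/2<b(x)\le b\}
\]
has at least $2^{-i-2}n$ points. Note that $\epsilon\le b\le1$.

Let $X_0$ be uniform on $Q$. Let $X=X_0+\xi$, where $\xi$ is uniform on $B(0,b/4)$ and
independent of all other variables. By (\ref{eq:few}), the density of $X$ is at most
$M/(|Q|\vol B(0,b/4))$. An inscribed cube gives $\vol B(0,b/4)\ge(b/(2\sqrt d))^d$, so
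\[
h(X)\ge d\ln\frac{5\cdot2^{-i}}{\sqrt d}-(i+2)\ln2 .
\]
Since $\E\|X+Z\|^2\le5$, we also have $h(X+Z)\le\frac d2\ln(10\pi e/d)$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le2i+3 .
\end{equation}

{\bf Step 2: choosing a pair.} For each $x\in Q$, fix $M$ points of $P\cap B(x,b)$.
Given $X_0$, let $Y$ be uniform on the $M$ points fixed for $X_0$. Let
$G_1\sim N(0,I_d/d)$ be independent of $(X_0,Y)$, and put $W=Y+bG_1$. Draw $Y'$ from the
conditional law of $Y$ given $(X_0,W)$, conditionally independently of $Y$. Finally, put
$G_2=(W-Y')/b$.

The triples $(X_0,Y,W)$ and $(X_0,Y',W)$ have the same law. Hence $G_2$, like $G_1$, is
$N(0,I_d/d)$ and independent of $X$. Moreover,
\[
Y'-Y=b\,(G_1-G_2).
\]
Since $\|Y-X_0\|\le b$, inequality (\ref{eq:capacity}) gives
$I(Y;W|X_0)\le\frac d2\ln2$. By Fano's inequality \cite{CoverThomas},
\[
\Pr(Y'\ne Y)\ge1-\frac{(d/2+1)\ln2}{\ln M}\ge\frac12 .
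\]

{\bf Step 3: following the line.} Let $g=\dist(\cdot,P)$, which is $1$-Lipschitz.
Suppose that $Y'\ne Y$ and $\tau\ge2$. For $z\in P\setminus\{Y,Y'\}$,
\[
\|Y+\tau(Y'-Y)-z\|
=\tau\Bigl\|Y'-\Bigl(1-\frac1\tau\Bigr)Y-\frac1\tau z\Bigr\|\ge\tau\epsilon .
\]
For $z\in\{Y,Y'\}$, the left side is at least $(\tau-1)\epsilon$. Thus
$g(Y+\tau(Y'-Y))\ge\tau\epsilon/2$.

Put $t_0=12b^2/\epsilon$, and take $\tau=t/b$ with $t\ge t_0$, so that $\tau\ge12$.
Since $\|X-Y\|\le5b/4$ and $g(X)\le b/4$,
\[
\E g\bigl(X+t(G_1-G_2)\bigr)-\E g(X)\ge\frac{t\epsilon}{4b}-\frac{3b}{2}
\ge\frac{t\epsilon}{8b}.
\]
As $\ell$ is large, $t_0\le12\cdot80^2\,r\sqrt\ell\le e^{-\ell/2}$. Integrating over
$t_0\le t\le1$ and using Theorem~\ref{th:square} and (\ref{eq:Delta}), we get
\[
\frac\ell2\Bigl(\frac{\epsilon}{8b}\Bigr)^2\le54i+126 .
\]
Since $b=80r2^{-i}$, this gives $\epsilon^2\le C4^{-i}(i+1)r^2/\ell\le Cr^2/\ell$,
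which proves (\ref{eq:wupper}). \qed

\section{Expurgation Bound for the RIP Ratio}\label{sec:ach}

We derive Theorem~\ref{th:ach} from a statement about arbitrary packings.

\begin{THEO}\label{th:thin}
There is an absolute constant $C_0$ with the following property. Let $d,L\ge2$ be
integers, and let $P_0$ be a $2^{-L}$-separated subset of the unit ball of $\R^d$. Then
some $P\subseteq P_0$ satisfies
\[
|P|\ge e^{-8d-C_0L\ln L}\,|P_0|
\qquad\mbox{and}\qquad
w(P)\ge\frac{2^{-L}}{768\sqrt L}.
\]
\end{THEO}

At each scale we choose random centers and keep points that are all about equally far
from their nearest center. A line through two nearby points then moves away from that
center for as long as it stays in the same Voronoi cell. On that stretch it cannot come
close to a third point. The main task is to keep the line inside the cell without
discarding too many points.

\subsection{Keeping Several Points in One Voronoi Cell}
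For a locally finite set $\Gamma\subset\R^d$, the {\em cell} of $v\in\Gamma$ is the set
of points strictly closer to $v$ than to any other point of $\Gamma$. Cells are convex
and pairwise disjoint.

\begin{THEO}\label{th:voronoi}
Let $d\ge2$, $N\ge1$, and $s,\eta>0$. There is a homogeneous Poisson process $\Gamma$
in $\R^d$, with intensity depending only on these parameters, that has the following
property. Fix any $x$ and any $T\subset B(x,\eta s)$ with $x\in T$ and $|T|\le N$. With
probability at least
\[
\frac{e^{-d\eta^2}}{4eN^2},
\]
the set $T$ lies in the cell of a single $v\in\Gamma$, and $\|x-v\|\le s$.
\end{THEO}
{\bf Proof:} Put $\gamma=(2\ln(2N)/d)^{1/2}$ and $s'=s(1+\gamma^2+2\eta^2)^{1/2}$. Take
the intensity to be $1/(N\vol B(0,s'))$. Define
\[
\Omega=\{v\in B(x,s):\ \langle x-v,q-x\rangle\le\gamma\eta s^2
\mbox{ for all }q\in T\}.
\]
A uniformly random unit vector has inner product greater than $\gamma$ with a fixed unit
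vector with probability at most $e^{-d\gamma^2/2}=1/(2N)$ \cite[Lemma 2.2]{Ball}. Hence
$\vol\Omega\ge\frac12\vol B(0,s)$. For $v\in\Omega$ and $q\in T$,
\[
\|q-v\|^2\le s^2(1+2\gamma\eta+\eta^2)\le s'^2 .
\]
It therefore suffices that $\bigcup_{q\in T}B(q,s')$ contain exactly one point of
$\Gamma$, and that this point lie in $\Omega$. The expected number of points in the
union is at most $1$. So this event has probability at least
\[
\frac{e^{-1}\vol\Omega}{N\vol B(0,s')}
\ge\frac{e^{-d\gamma^2/2-d\eta^2}}{2eN}=\frac{e^{-d\eta^2}}{4eN^2}.
\]
\qed

\begin{REMA}
The exponent is quadratic in $\eta$. With $\eta=L^{-1/2}$, we can therefore apply
Theorem~\ref{th:voronoi} at $O(L)$ scales and lose only a factor $e^{O(d+L\ln L)}$. This
matches the sum of squares in Theorem~\ref{th:square}.
\end{REMA}

\subsection{Thinning a Packing}
{\bf Proof of Theorem~\ref{th:thin}:} Multiply $P_0$ by $2^L$. It is now $1$-separated
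and has diameter at most $2^{L+1}$, and we need $w(P)\ge1/(768\sqrt L)$. We discard
points in three rounds and then check every triangle.

{\bf Step 1: anchors.} For $j=1,\dots,L$, take independent Poisson processes $\Pi_j$ of
intensity $1/\vol B(0,8^j+4^j)$. Keep $x\in P_0$ if, for every $j$, the ball
$B(x,8^j+4^j)$ contains exactly one point $p_j(x)$ of $\Pi_j$, and
$\|x-p_j(x)\|\le8^j$. This has probability
\[
\prod_{j=1}^Le^{-1}(1+2^{-j})^{-d}\ge e^{-L-d}.
\]
Fix an outcome for which the set $P_1$ of kept points has $|P_1|\ge e^{-L-d}|P_0|$. The
uniqueness of the anchors gives
\begin{equation}\label{eq:anchor}
p_j(x)=p_j(y)\qquad\mbox{whenever }x,y\in P_1\mbox{ and }\|x-y\|\le4^j .
\end{equation}

{\bf Step 2: centers.} Let $H=2L+9$, so that $H\le7L$. For $1\le i\le H$ and
$1\le j\le L$, put
\[
s_i=2^i\sqrt L,\qquad\lambda_{ij}=2^{i-1}8^{-j}.
\]
For $x\in P_1$, let $T_i(x)$ consist of $x$ and the points
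\begin{equation}\label{eq:test}
p_j(x)\pm\lambda_{ij}\bigl(x-p_j(x)\bigr)
\qquad\mbox{for all $j\le L$ with }\lambda_{ij}\ge1 .
\end{equation}
Then $|T_i(x)|\le3L$. Also $T_i(x)\subset B(x,2^i)$, because
$(\lambda_{ij}+1)8^j\le2^i$ for these $j$.

Take independent processes $\Gamma_1,\dots,\Gamma_H$ from Theorem~\ref{th:voronoi}, with
$N=3L$, $\eta=L^{-1/2}$, and $s=s_i$. Keep $x\in P_1$ if, for every $i$, the set
$T_i(x)$ lies in the cell of some $v_i(x)\in\Gamma_i$ with $\|x-v_i(x)\|\le s_i$. Fix an
outcome for which the set $P_2$ of kept points has
\[
|P_2|\ge\Bigl(\frac{e^{-d/L}}{36eL^2}\Bigr)^H|P_1|\ge e^{-7d-CL\ln L}|P_1| .
\]

{\bf Step 3: labels.} Let $F_i=\dist(\cdot,\Gamma_i)$, a $1$-Lipschitz function on
$\R^d$. Let $\nu(i)$ be the largest power of two that divides $i$, and put
$J_i=\min\{2\nu(i),L\}$. For $x\in P_2$, define
\[
\psi_i(x)=\|x-v_i(x)\|^2-\|p_{J_i}(x)-v_i(x)\|^2 .
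\]
For each $i$, give $x$ the two labels
\[
\Bigl\lfloor\frac{F_i(x)^2}{2^{2i-4J_i-15}}\Bigr\rfloor
\qquad\mbox{and}\qquad
\Bigl\lfloor\frac{\psi_i(x)}{2^{i-9}}\Bigr\rfloor .
\]
We have $F_i(x)^2\le4^iL$ and
$|\psi_i(x)|\le8^{J_i}(2s_i+8^{J_i})\le3\cdot64^{J_i}2^i\sqrt L$. So the pair of labels
takes at most $e^{C(J_i+\ln L)}$ values. At most $H/2^q$ of the indices $i$ have
$\nu(i)=2^q$, and hence
\[
\sum_{i=1}^HJ_i\le2H(1+\log_2H)\le CL\ln L .
\]
Let $P$ be a largest subset of $P_2$ on which all labels are constant. Then
$|P|\ge e^{-CL\ln L}|P_2|$, so $P$ has the required size. For all $x,y\in P$ and all
$i$,
\begin{equation}\label{eq:labels}
|F_i(x)^2-F_i(y)^2|\le2^{2i-4J_i-15},\qquad|\psi_i(x)-\psi_i(y)|\le2^{i-9}.
\end{equation}

{\bf Step 4: choosing a scale for a triangle.} Take three distinct points of $P$. Name
them $x,y,z$ so that
\[
a:=\|x-y\|\le\|y-z\|\le\|x-z\| .
\]
Write $y=x+\theta(z-x)+u$ with $u\perp z-x$. Then $0\le\theta\le1/2$, and $\|u\|$ is the
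smallest altitude of the triangle. If $\|u\|\ge a/2$, we are done because $a\ge1$.
Otherwise $\theta\|z-x\|\ge a/2$. Put $\tau=1/\theta$, so that
\[
\tau\ge2,\qquad\tau a\le2^{L+2},\qquad z':=x+\tau(y-x)=z+\tau u .
\]

Choose $j$ with $4^{j-1}\le a<4^j$. Then $1\le j\le L$. Consider the $j$ smallest
integers $i$ with $2^i\ge4\tau8^j$. They are consecutive, so one of them is divisible by
the largest power of two not exceeding $j$. Fix this $i$. Then $j\le2\nu(i)$, and
\begin{equation}\label{eq:level}
4\tau8^j\le2^i\le4\tau16^j\le64\,\tau a^2\le2^{2L+9}.
\end{equation}
In particular, $1\le i\le H$, $j\le J_i$, and $\lambda_{ij}\ge2\tau$.

{\bf Step 5: the line stays in one cell.} By (\ref{eq:anchor}), the points $x$ and $y$
have a common anchor $p=p_j(x)=p_j(y)$. It is the midpoint of the two points
(\ref{eq:test}) for $x$, and also of the two points for $y$. So $p$ lies in the cells of
both $v_i(x)$ and $v_i(y)$, which forces $v_i(x)=v_i(y)=:v$. Next,
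\[
z'=p+(1-\tau)(x-p)+\tau(y-p),\qquad|1-\tau|+\tau\le\lambda_{ij}.
\]
Thus $z'$ is a convex combination of those four points, and it also lies in the cell of
$v$. Consequently $F_i=\|\cdot-v\|$ at each of $x$, $y$, and $z'$. Expanding the square
gives
\begin{equation}\label{eq:parabola}
F_i(z')^2=F_i(x)^2+\tau\bigl(F_i(y)^2-F_i(x)^2\bigr)+\tau(\tau-1)a^2 .
\end{equation}

{\bf Step 6: the altitude.} Since $a<4^j\le4^{J_i}$, we have $p_{J_i}(x)=p_{J_i}(y)$ by
(\ref{eq:anchor}). From (\ref{eq:labels}) and (\ref{eq:level}),
\[
|F_i(y)^2-F_i(x)^2|=|\psi_i(y)-\psi_i(x)|\le2^{i-9}\le\tau a^2/8 .
\]
Also, (\ref{eq:level}) gives $\tau a\ge2^{i-6}/a\ge2^{i-6-2J_i}$. So (\ref{eq:labels})
gives $|F_i(z)^2-F_i(x)^2|\le\tau^2a^2/8$. Since $\tau(\tau-1)\ge\tau^2/2$, equation
(\ref{eq:parabola}) yields
\[
F_i(z')^2-F_i(z)^2\ge\tau^2a^2/4 .
\]
On the other hand, $F_i(z)\le s_i$ and $F_i(z')\le F_i(x)+\tau a\le s_i+2^i\le2s_i$. The
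Lipschitz property then gives
\[
F_i(z')^2-F_i(z)^2\le3s_i\|z'-z\|=3s_i\tau\|u\| .
\]
Combining the last two displays with (\ref{eq:level}),
\[
\|u\|\ge\frac{\tau a^2}{12s_i}\ge\frac{2^{i-6}}{12\cdot2^i\sqrt L}
=\frac1{768\sqrt L}.
\]
\qed

\subsection{From Packings to CS Matrices}
{\bf Proof of Theorem~\ref{th:ach}:} Let $\ell=(\ln n)/d\le2d/\ln d$, and put
\[
L=\Bigl\lceil\frac{\ell+8+3C_0}{\ln2}\Bigr\rceil .
\]
If $d$ exceeds an absolute constant, then $L\le3d/\ln d\le d$, and so $L\ln L\le3d$. A
maximal $2^{-L}$-separated subset $P_0$ of the unit ball has at least $2^{Ld}$ points.
Theorem~\ref{th:thin} gives a subset $P$ with
\[
|P|\ge\exp\bigl(d(L\ln2-8-3C_0)\bigr)\ge n,\qquad
w(P)\ge\frac{2^{-L}}{768\sqrt L}\ge\frac{c\,e^{-\ell}}{\sqrt{1+\ell}} .
\]
Any $n$ points of $P$ prove (\ref{eq:wlower}). For bounded $d$, the Theorem covers only
finitely many pairs $(d,n)$. Each has $w_d(n)>0$, so these cases follow by decreasing
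$c$.

Finally, let $3\le m<n\le\exp(m^2/\ln m)$ and $d=m-1$. Then $\ln n\le2d^2/\ln d$ and
$n^{2/d}\le e^3n^{2/m}$. Theorem~\ref{th:transfer} and (\ref{eq:wlower}) now give the
required matrix. \qed

\section{Conclusions}\label{sec:concl}
We have answered the question of Sarvotham and Baraniuk for $k=3$, up to absolute
constants, for real matrices with $3\le m<n\le\exp(m^2/\ln m)$. In that range:
\begin{enumerate}
\item The optimal RIP ratio is of order $n^{2/m}(1+\frac{\ln n}{m})$.
\item Passing from $k=2$ to $k=3$ multiplies the optimal ratio by a factor of order
$1+\ln R_2^*$, which the packing bound does not detect.
\end{enumerate}

Our constants are far from optimal, so the bounds describe orders of growth and are not
useful for small problem sizes. The matrices are obtained by random selection, and an
explicit construction would be of interest. We have not determined the order of $R_3^*$
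for larger $n$, or its analogue for complex matrices, where a sphere no longer prevents
three points from lying on a complex line. Our methods also do not determine the order
of $R_k^*$ for $k\ge4$.

\end{document}
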